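# NONEXPANSIVE MAPPINGS WITHOUT PROPER INVARIANT CLOSED CONVEX SETS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that a separable infinite-dimensional Hilbert space carries a firmly nonexpansive mapping which leaves no nonempty proper closed convex set invariant. We also determine which closed convex subsets of a separable Hilbert space are minimal invariant sets of nonexpansive mappings.

## 1. Iterations and invariant sets.

Throughout, $H$ is a real separable Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathcal N(C)$ is the set of nonexpansive mappings $p:C\to C$. Given steps $t_n\in[0,1]$, put $S_n:=t_0+\dots+t_{n-1}$. The Krasnoselski-Mann iteration is

$$x_0:=x,\qquad x_{n+1}:=(1-t_n)x_n+t_np(x_n).\tag{1}$$

Write $r_C(p):=\inf_{x\in C}\|x-p(x)\|$. Building on Kohlberg and Neyman [10], Borwein, Reich and Shafrir [2, Theorem 13] obtain a linear functional $f$ with $\|f\|\le1$ such that

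$$f(x-x_n)\ge S_n\,r_C(p)\qquad\text{for all }x\in C\text{ and all }n.\tag{2}$$

When $r_C(p)>0$, the sublevel sets of $f$ give proper closed convex subsets of $C$ that are invariant under $p$. When $r_C(p)=0$ the functional may vanish. We ask whether some such subset must nevertheless exist. Let us call $p$ *minimal* if $C$ is its only nonempty closed convex invariant set.

Suppose $C$ has more than one point. A minimal mapping then has no fixed point, so $C$ is unbounded by the Browder-Göhde-Kirk theorem [6]. Ray [14] showed that every unbounded $C$ admits a nonexpansive mapping without fixed points. Ravasini and Thimm [13] showed that such mappings are generic when $C$ is "totally unbounded".

The absence of fixed points is, however, much weaker than minimality. Using [4], Gutiérrez and Karlsson [7] proved that every nonexpansive self-mapping of $\ell_1$ admits a nonconstant metric functional that does not increase along orbits. Such functionals are convex, so no such mapping is minimal. They point out that in Hilbert space the functional may be zero. Gutiérrez and Nevanlinna [8, Proposition 4.3] confirm this for the shift of [2, Example 15(b)], acting on $\ell_2$. That shift is not minimal either (Example 12(b)). The linear counterexamples to the invariant subset problem, such as [18], fix the origin and are not nonexpansive.

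We prove that on an infinite-dimensional $H$ the typical nonexpansive mapping is minimal. In fact, whenever $\sum t_n=\infty$, the points obtained by restarting (1) just once, at the midpoints $(x_0+x_m)/2$, lie in no half-space (Theorem 4). Thus when $r_C(p)=0$, no nonconstant lower semicontinuous convex function can in general replace the functional in (2). We then show (Theorem 9) that a set $C$ with more than one point carries a minimal mapping exactly when

$$\text{there are }c_n\in C\text{ with }\|c_n\|\to\infty\text{ and }c_n/\|c_n\|\to0\text{ weakly.}\tag{W}$$

We give $\mathcal N(C)$ the topology of pointwise convergence (compare [1], [13]). It is induced by the complete metric $\sum_i2^{-i}\min\{1,\|p(a_i)-q(a_i)\|\}$, where $\{a_i\}$ is dense in $C$. A property is *typical* if it holds on a dense $G_\delta$ set. Strict contractions are dense. To prove a set dense it therefore suffices to approximate, on a finite set $A$, a mapping $q$ that has a fixed point $z$.

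We shall often use the Kirszbraun-Valentine theorem [16]: a nonexpansive mapping from any subset of $H$ into $H$ extends to a member of $\mathcal N(H)$. We write $K_n(x)$ for the point $x_n$ in (1).

LEMMA 1. *For $p\in\mathcal N(C)$, $x\in C$ and integers $m,n\ge0$:*

(a) *$K_n$ is nonexpansive, and $\|x_n-p(x_n)\|\le\|x-p(x)\|$;*

(b) $\|K_n(x)-p^m(x)\|^2\le\big((S_n-m)^2+S_n\big)\|x-p(x)\|^2$.

PROOF. Part (a) is contained in [2, Lemma 1]. Part (b) is a known estimate of Chernoff-Kobayashi type (see [17]). It is clear if $n=0$, and follows from (a) if $m=0$. For $m\ge1$,

$$\|x_{n+1}-p^m(x)\|^2\le(1-t_n)\|x_n-p^m(x)\|^2+t_n\|x_n-p^{m-1}(x)\|^2 .$$

Since $(1-t)a^2+t(a+1)^2\le(a+t)^2+t$, induction on $n$ finishes the proof. ■

The next proposition is our basic construction. It provides a main trajectory $\gamma_0$ and branches $\gamma_1,\dots,\gamma_k$ that begin near midpoints of chords of $\gamma_0$. Each branch advances a fixed distance in a distinguished direction. The essential feature is that the slack in (b) can be made arbitrarily large while the bound in (d) stays fixed.

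PROPOSITION 2. *Let $R$ be a positive integer, $k:=R^2$, and $T_j:=4^{j+1}R^6$ for $0\le j\le k$. There are a Hilbert space $E$ and curves*

$$\gamma_j=(\theta_j,\xi_j):[0,T_j]\to\mathbb R\oplus E\qquad(0\le j\le k)$$

*with $\gamma_0(0)=0$, $\theta_0\equiv0$, and each $\theta_j$ nondecreasing with values in $[0,1/25]$, such that the following hold whenever $0<h\le1$ and the terms are defined:*

(a) $\|\gamma_i(t+h)-\gamma_j(s+h)\|\le\|\gamma_i(t)-\gamma_j(s)\|$;

(b) $\|\gamma_j(t+h)-\gamma_0(h)\|^2\le\|\gamma_j(t)\|^2-2(R-1)h\,\theta_j(t+h)$;

(c) $\|\gamma_j(0)-\tfrac12\gamma_0(4j)\|\le1/R$;

(d) $\frac1k\sum_{j=1}^k\gamma_j(T_j)=(\tfrac1{25},\bar\xi)$, *where* $\|\bar\xi\|\le10$.

*In addition, we may require either one of the following:*

(e) $\|\gamma_j(h)-\gamma_j(0)\|\le4h$ *for every $j$;*

(e′) *$\|\gamma_0(h)\|\le4\sqrt h$, and any finitely many of the vectors $\xi_j(t)$ are nonnegative combinations of one finite orthonormal system.*

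PROOF. We take $E:=\mathbb R^2\oplus L_2(\mathbb R)\oplus L_2[0,1]^k$, a Hilbert sum. The third factor carries rotations with rapidly increasing periods, a device of Edelstein [3]. In the second, a point moving on a sphere pays for a change of course by losing some radius, in the spirit of Genel and Lindenstrauss [5] and Hundal [9].

*The first factor.* Let $\alpha_0(t)$ equal $(5-2t,1-t)$ on $[0,1]$, $(4-t,0)$ on $[1,4]$, and $(0,0)$ thereafter. For $j\ge1$ let $\alpha_j(t):=((\frac52-t)^+,\frac12)$. Consider the convex function

$$\Phi(\lambda,\mu):=\max\{0,\ \lambda,\ 2\lambda+\mu-3\}.$$

Away from the corners of these paths we have $-\alpha_j'(t)\in\partial\Phi(\alpha_j(t))$. Also $0\in\partial\Phi(0,\mu)$ for $\mu\le3$.

*The second factor.* Let $\varphi$ vanish outside $[0,1)$. On $[0,1)$ put $\varphi(\tau):=\sqrt2\sin\pi\tau$ if (e) is wanted, and $\varphi(\tau):=1$ if (e′) is wanted. Set $\beta(t):=\varphi(\cdot-t)$. Then $\langle\beta(t),\beta(s)\rangle=\kappa(|t-s|)$, where $\kappa$ vanishes on $[1,\infty)$. On $[0,1]$ it is given, respectively, by

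$$\kappa(d)=(1-d)\cos\pi d+\pi^{-1}\sin\pi d\qquad\text{or}\qquad\kappa(d)=1-d.$$

In both cases $0\le\kappa(d)\le1-d^2$ on $[0,1]$. Indeed, in the first case $1-d^2-\kappa(d)$ vanishes at both endpoints, and its derivative divided by $d$ is the decreasing function $\pi(1-d)d^{-1}\sin\pi d-2$.

For $0\le j\le k$ put $b_j(t):=\frac12(\beta(t)+\beta(t+4j))$. The product $\langle b_i(t),b_j(s)\rangle$ is the mean of the four numbers $\kappa(|t-s+e|)$ with $e=0,\ 4i,\ -4j,\ 4(i-j)$. Terms with different values of $e$ cannot both be nonzero. Hence, for $i\ge1$ and $d:=\min\{1,|t-s|\}$, we have $\|b_i(t)\|^2=\frac12$ and

$$\langle b_i(t),b_j(s)\rangle\le\begin{cases}\frac12,&j=0,\\[2pt] \frac14,&j\ne0,i,\\[2pt] \frac12-\frac14d^2,&j=i.\end{cases}\tag{3}$$

*The third factor.* Extend $\varphi|_{[0,1)}$ to a function $\tilde\varphi$ satisfying $\tilde\varphi(\tau+1)=-\tilde\varphi(\tau)$. Let $\zeta(t)\in L_2[0,1]$ be the restriction of $\tilde\varphi(\cdot-t)$. These are unit vectors, $\zeta(t+1)=-\zeta(t)$, and $\langle\zeta(t),\zeta(s)\rangle=\chi(t-s)$ depends only on $t-s$. On $[0,1]$ we have $\chi(d)=\cos\pi d$ or $\chi(d)=1-2d$. Thus

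$$\chi\le0\ \text{ on }[\tfrac12,1],\qquad\|\zeta(d)-\zeta(0)\|\le\pi\sqrt d\ \text{ for }0\le d\le1.\tag{4}$$

For $1\le l\le k$, let $\omega_l(t)\in L_2[0,1]^k$ have $\zeta(t/T_l)$ in place $l$ and zero elsewhere. Put $\omega_0:=0$ and $y(t):=R\sum_l\omega_l(t)$.

*The curves.* Let $u_j:=(\alpha_j,b_j)$. Put $\theta_0:=0$ and $\theta_j(t):=\frac1{25}\big((t-T_j+1)^+\big)^2$ for $j\ge1$. Define

$$\gamma_j(t):=\big(\theta_j(t),\ (1-\theta_j(t))u_j(t),\ y(t)-\theta_j(t)\omega_j(t)\big)-\big(0,u_0(0),y(0)\big).$$

(a) Inner products among the $b$'s, and among the $\omega$'s, are unchanged when both times advance by $h$. So $\|\gamma_i(t+h)-\gamma_j(s+h)\|^2$ is a continuous, piecewise polynomial function of $h$, and we may differentiate it with those vectors held fixed. Away from corners, half its derivative at $h=0$ is

$$\Gamma+\theta_i'(t)\Delta_{ij}(t,s)+\theta_j'(s)\Delta_{ji}(s,t).\tag{5}$$

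Here, writing $\theta:=\theta_i(t)$ and $\tilde\theta:=\theta_j(s)$,

$$\Gamma:=\big\langle(1-\theta)\alpha_i'(t)-(1-\tilde\theta)\alpha_j'(s),\ (1-\theta)\alpha_i(t)-(1-\tilde\theta)\alpha_j(s)\big\rangle,$$

$$\Delta_{ij}(t,s):=\big\langle(1,-u_i(t),-\omega_i(t)),\ \gamma_i(t)-\gamma_j(s)\big\rangle .$$

If $\theta>0$, then $\alpha_i(t)=(0,\frac12)$ and $\alpha_i'(t)=0$. So in all cases $-(1-\theta)\alpha_i'(t)\in\partial\Phi((1-\theta)\alpha_i(t))$, and likewise for $j$. Monotonicity of $\partial\Phi$ gives $\Gamma\le0$.

We need to estimate $\Delta_{ij}(t,s)$ only when $\theta_i'(t)>0$, that is, when $i\ge1$ and $T_i-1<t\le T_i$. Then $\|u_i(t)\|^2=\frac34$. With $c:=\langle u_i(t),u_j(s)\rangle$ and the Kronecker symbol $\delta_{ij}$,

$$\Delta_{ij}(t,s)=\tfrac{11}4\theta-\tilde\theta-\tfrac34+(1-\tilde\theta)c-R+(R-\delta_{ij}\tilde\theta)\,\chi\Big(\frac{t-s}{T_i}\Big).$$

There are three cases.

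If $s\le4$, then $\tilde\theta=0$ and $c\le1$. Since $T_i\ge16$, the value of $\chi$ is nonpositive by (4). Hence

$$\Delta_{ij}(t,s)\le1-R\le0.\tag{6}$$

If $s>4$ and $j\ne i$, then $c\le\frac12$ by (3). Hence $\Delta_{ij}(t,s)\le\frac{11}{100}-\frac14<0$.

If $s>4$ and $j=i$, then $c\le\frac34-\frac14d^2$ by (3). Hence

$$\Delta_{ii}(t,s)\le\tfrac{11}4(\theta-\tilde\theta)-\tfrac6{25}d^2.$$

Consequently every term of (5) is nonpositive, except possibly when $i=j\ge1$ and $s,t>4$. In that case (5) is at most

$$\tfrac{11}4\big(\theta_i'(t)-\theta_i'(s)\big)(\theta-\tilde\theta)-\tfrac6{25}\big(\theta_i'(t)+\theta_i'(s)\big)d^2 .$$

Now $|\theta_i'(t)-\theta_i'(s)|\le2d/25$ and $|\theta-\tilde\theta|\le(\theta_i'(t)+\theta_i'(s))d$. As $\frac{11}{50}<\frac6{25}$, this expression too is nonpositive. Integration gives (a).

(b) For $j=0$ this follows from (a). For $j\ge1$, compare $\gamma_j$ with $\gamma_0$ on $[0,h]$, using (5) and (6). We obtain

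$$\|\gamma_j(t+h)-\gamma_0(h)\|^2\le\|\gamma_j(t)\|^2-2(R-1)\big(\theta_j(t+h)-\theta_j(t)\big).$$

Moreover $\theta_j(t+h)-\theta_j(t)\ge h\theta_j(t+h)$, because $\sigma^2-((\sigma-h)^+)^2\ge h\sigma^2$ for $\sigma,h\in[0,1]$.

(c) By (4), for $0\le t\le T_0$,

$$\|y(t)-y(0)\|^2\le\pi^2R^2t\sum_{l=1}^kT_l^{-1}\le t/R^4.\tag{7}$$

The only nonzero component of $\gamma_j(0)-\frac12\gamma_0(4j)$ is $\frac12(y(0)-y(4j))$. Since $4j\le4R^2\le T_0$, (c) follows.

(d) Fix $l\ge1$. The vector $\zeta(T_j/T_l)$ equals $\zeta(0)$ if $j>l$ and $-\zeta(0)$ if $j=l$. If $j<l$, it lies within $\pi2^{j-l}$ of $\zeta(0)$. Thus $\sum_{j=1}^k\|\zeta(T_j/T_l)-\zeta(0)\|\le2+\pi<6$, and so

$$\Big\|\frac1k\sum_{j=1}^ky(T_j)-y(0)\Big\|\le\frac{6R}{\sqrt k}=6 .$$

The three components of $\bar\xi$ therefore have norms at most $\sqrt{26}$, $2$ and $7$. This gives (d).

(e) For the sine profile, $\beta$ and $\zeta$ are $\pi$-Lipschitz, so $y$ is $1$-Lipschitz. As $\theta_j(h)=0$, we get $\|\gamma_j(h)-\gamma_j(0)\|^2\le(5+\pi^2+1)h^2\le16h^2$.

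(e′) For the constant profile, (7) gives $\|\gamma_0(h)\|^2\le5h^2+2h+h\le8h$. The planar component of $\xi_j(t)$ has nonpositive coordinates. Its $L_2(\mathbb R)$ component is a step function that is nonpositive on $[0,1)$ and nonnegative elsewhere. Its $L_2[0,1]$ components are nonpositive step functions. Given finitely many such vectors, pass to common refinements of the partitions. The normalized indicators of the resulting intervals and the two planar coordinate vectors, taken with these signs, form the required system. ■

We can attach these curves to any finite piece of a mapping that has a fixed point. The distinguished direction may be chosen freely.

LEMMA 3. *Let $q\in\mathcal N(C)$ fix $z$, let $A\subset C$ be finite and nonempty, and let $D:=\max_{a\in A}\|a-z\|$. Let $g\in H$ be a unit vector. Suppose that $Q>0$ and positive integers $M,R$ satisfy*

$$(R-1)Q\ge2DM.$$

*Take curves as in Proposition 2. Let $J$ be a linear isometry into $H$, defined on a subspace containing all the vectors $\xi_j(n/M)$, whose range is orthogonal to $g$, $z$, $A$ and $q(A)$. Put*

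$$w_n^j:=z+Q\theta_j(n/M)g+QJ\xi_j(n/M)\qquad(n=0,1,\dots,MT_j).$$

*Then some $\tilde p\in\mathcal N(H)$ satisfies $\tilde p(w^j_n)=w^j_{n+1}$ for $0\le j\le k$ and $n<MT_j$, and*

$$\|\tilde p(a)-q(a)\|=Q\|\gamma_0(1/M)\|\qquad(a\in A).$$

PROOF. Put $h:=1/M$ and $v:=QJ\xi_0(h)$. We check that the assignment $w_n^j\mapsto w^j_{n+1}$, $a\mapsto q(a)+v$ is nonexpansive, and in particular well defined. For two points of $A$ this is clear. For two points $w^j_n$ it is Proposition 2(a).

For a mixed pair, write $\theta:=\theta_j(nh)$ and $\theta^+:=\theta_j(nh+h)$. Then

$$\|w^j_n-a\|^2=\|z-a\|^2+2Q\theta\langle g,z-a\rangle+Q^2\|\gamma_j(nh)\|^2,$$

$$\|w^j_{n+1}-q(a)-v\|^2=\|z-q(a)\|^2+2Q\theta^+\langle g,z-q(a)\rangle+Q^2\|\gamma_j(nh+h)-\gamma_0(h)\|^2 .$$

We have $\|z-q(a)\|\le\|z-a\|\le D$ and $0\le\theta\le\theta^+$. By Proposition 2(b), the second expression exceeds the first by at most

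$$4QD\theta^+-2Q^2(R-1)h\theta^+\le0 .$$

The extension theorem now supplies $\tilde p$. ■

Parts (c) and (d) of Proposition 2 translate into

$$w^0_0=z,\qquad\Big\|w_0^j-\frac{z+w^0_{4jM}}2\Big\|\le\frac QR,\qquad\frac1k\sum_{j=1}^kw^j_{MT_j}=z+Q\Big(\frac g{25}+J\bar\xi\Big).\tag{8}$$

## 2. The main results.

Fix an increasing sequence of finite-dimensional subspaces $F_\nu$ $(\nu\ge1)$ whose union is dense in $H$, and put

$$B_\nu:=\{\xi\in F_\nu^\perp:\|\xi\|\le10\}.$$

Every sequence whose $\nu$th term lies in $B_\nu$ is weakly null. We denote the once restarted iterates by

$$x_{m,n}:=K_n\Big(\frac{x+K_m(x)}2\Big).$$

THEOREM 4. *Let $H$ be infinite-dimensional. The typical $p\in\mathcal N(H)$ has the following property. For every $x\in H$, every sequence $\{t_n\}\subset[0,1]$ with divergent sum, and every nonzero $f\in H^*$,*

$$\sup_{m,n}f(x_{m,n})=+\infty .$$

PROOF. Let $g$ be a unit vector and $\nu\ge1$. Define $U(g,\nu)$ to be the set of $p\in\mathcal N(H)$ for which there exist $Q>\nu$, $\xi\in B_\nu$, points $z_0,\dots,z_k$, and positive integers $m_j,n_j\le L$ $(1\le j\le k)$, such that all the following numbers are less than $Q/\nu$:

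$$\begin{gathered}\|z_0\|,\qquad\Big\|z_j-\frac{z_0+p^{m_j}(z_0)}2\Big\|\quad(1\le j\le k),\\ \Big\|\frac1k\sum_{j=1}^kp^{n_j}(z_j)-Q\Big(\frac g{25}+\xi\Big)\Big\|,\qquad\sqrt{L+2}\,\|z_j-p(z_j)\|\quad(0\le j\le k).\end{gathered}\tag{9}$$

Each of these numbers depends continuously on $p$, so $U(g,\nu)$ is open.

To see that it is dense, take $q,z,A,D$ as in Lemma 3 and let $\delta>0$. Choose $R>\nu$ with $(R-1)\delta\ge2D$, and take curves satisfying Proposition 2(e). For a positive integer $M$, put $Q:=\delta M$. Choose $J$ as in Lemma 3, with range orthogonal to $F_\nu$ as well. The resulting mapping $\tilde p$ is within $4\delta$ of $q$ on $A$. Set

$$z_j:=w^j_0,\quad m_j:=4jM,\quad n_j:=MT_j,\quad L:=MT_k,\quad\xi:=J\bar\xi .$$

By (8) and (e), the four kinds of numbers in (9), computed for $\tilde p$, are at most

$$\|z\|,\qquad Q/R,\qquad\|z\|,\qquad4\delta\sqrt{MT_k+2}.$$

Since $T_k$ does not depend on $M$, we have $\tilde p\in U(g,\nu)$ for large $M$.

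Now let $p$ belong to $U(g,\nu)$ for all $\nu$ and all $g$ in a countable dense subset of the unit sphere. Given $x$, $\{t_n\}$ and $f$, choose such a $g$ with $f(g)>0$. Fix $\nu$, take data as in (9), and put $\varepsilon:=Q/\nu$.

Let $m_j'$ and $n_j'$ be the first indices at which the partial sums $S_n$ reach $m_j$ and $n_j$. The overshoot is at most $1$, so Lemma 1(b) gives

$$\|K_{m_j'}(z_0)-p^{m_j}(z_0)\|<\varepsilon,\qquad\|K_{n_j'}(z_j)-p^{n_j}(z_j)\|<\varepsilon .$$

Using Lemma 1(a) and (9), we find in turn that

$$\Big\|\frac{x+K_{m_j'}(x)}2-z_j\Big\|\le\|x\|+3\varepsilon,\qquad\|x_{m_j',n_j'}-p^{n_j}(z_j)\|\le\|x\|+4\varepsilon .$$

Averaging over $j$ yields

$$\sup_{m,n}f(x_{m,n})\ge Q\Big(\frac{f(g)}{25}+f(\xi)-\frac{5\|f\|}\nu\Big)-\|f\|\,\|x\| .$$

As $\nu\to\infty$ we have $Q\to\infty$ and $f(\xi)\to0$, so the right side tends to $+\infty$. ■

Recall that a self-mapping of $H$ is firmly nonexpansive exactly when it has the form $\frac12(I+p)$ with $p\in\mathcal N(H)$. These are the resolvents of maximal monotone operators.

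COROLLARY 5. *If $H$ is infinite-dimensional, there is a minimal firmly nonexpansive mapping $q:H\to H$. Every lower semicontinuous convex function $\Psi:H\to(-\infty,+\infty]$ with $\Psi\circ q\le\Psi$ is constant.*

PROOF. Take $p$ from Theorem 4 and put $q:=\frac12(I+p)$. A closed convex $q$-invariant set containing $x$ contains all the points $x_{m,n}$ for the steps $t_n\equiv\frac12$. It lies in no closed half-space, so it is $H$. In particular, each sublevel set of $\Psi$ is empty or equal to $H$. ■

We turn to a general set $C$. Such a set may contain no ray, and may extend to only one side in each new direction. This is where we use (e′).

LEMMA 6. *Suppose $C$ satisfies* (W). *Let $K\subset C$ be bounded, let $F\subset H$ be a finite-dimensional subspace, and let $N\ge1$ and $\rho,\eta>0$. There are orthonormal vectors $e_1,\dots,e_N\in F^\perp$ such that*

$$\operatorname{dist}\Big(a+\sum_{i=1}^N\lambda_ie_i,\ C\Big)\le\eta\qquad(a\in K,\ 0\le\lambda_i\le\rho).$$

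PROOF. Suppose $e_1,\dots,e_{i-1}$ have been chosen. Take a term $c^{(i)}$ of the sequence in (W), and let $e_i$ be its normalized projection onto the orthogonal complement of $F+\operatorname{span}\{e_1,\dots,e_{i-1}\}$. If the term is late enough, then $\|c^{(i)}\|\ge N\rho$ and

$$\Big\|e_i-\frac{c^{(i)}-a}{\|c^{(i)}\|}\Big\|\le\frac\eta{N\rho}\qquad(a\in K).$$

The point $a+\sum_i\lambda_i(c^{(i)}-a)/\|c^{(i)}\|$ is a convex combination of points of $C$, and it lies within $\eta$ of $a+\sum_i\lambda_ie_i$. ■

Let $P_C$ be the nearest point projection onto $C$. If $\tilde p\in\mathcal N(H)$, then $p:=P_C\circ\tilde p|_C$ belongs to $\mathcal N(C)$, and

$$\|p(x)-\tilde p(w)\|\le\|x-w\|+\operatorname{dist}(\tilde p(w),C)\qquad(x\in C,\ w\in H).\tag{10}$$

We also need Mann's general process [12],

$$v_n:=\lambda_{n0}x+\sum_{l=1}^n\lambda_{nl}\,p(v_{l-1}),\qquad\lambda_{nl}\ge0,\quad\sum_{l=0}^n\lambda_{nl}=1.\tag{11}$$

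A *scheme* $\Lambda$ is such an array with finitely many rows $n=0,\dots,L$. Its output is $\Lambda(p,x):=v_L$, which is continuous in $p$ and nonexpansive in $x$. Appending rows and concatenating arrays shows that the outputs of all schemes form the smallest convex $p$-invariant set containing $x$. Hence $p$ is minimal exactly when these outputs are dense in $C$ for every $x$.

Finally, recall that $g$ is a *recession direction* of a closed convex set $C'$ if $C'+sg\subset C'$ for all $s\ge0$. These directions form a closed cone. It contains every weak limit of a sequence $y_\nu/Q_\nu$ with $y_\nu\in C'$ and $Q_\nu\to\infty$.

LEMMA 7. *Suppose $C$ satisfies* (W). *For the typical $p\in\mathcal N(C)$, every nonempty closed convex invariant set $C'\subset C$ has the same recession directions as $C$.*

PROOF. We may assume that $C$ has a unit recession direction $g$. Fix $o\in C$. Let $V(g,\nu)$ be the open set of those $p$ for which there are a scheme $\Lambda$, a number $Q>\nu$ and $\xi\in B_\nu$ with

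$$\|\Lambda(p,o)-Q(g/25+\xi)\|<Q/\nu .$$

We claim that it is dense. Take $q,z,A,D$ as in Lemma 3 and let $\delta>0$. Choose $Q>\nu$, then $M$, then $R>3\nu$, so that

$$\|z\|+\|z-o\|<\frac Q{3\nu},\qquad\frac{4Q}{\sqrt M}<\delta,\qquad(R-1)Q\ge2DM.$$

Put $\eta:=Q/(6\nu MT_k)$ and take curves satisfying Proposition 2(e′). The finitely many vectors $Q\xi_j(n/M)$ have coordinates in some interval $[0,\rho]$ with respect to a finite orthonormal system. Apply Lemma 6 to the segment $K:=[z,z+Qg]$ and the span $F$ of $F_\nu$, $g$, $z$, $A$ and $q(A)$. Let $J$ carry that system to the vectors $e_i$. Every $w_n^j$ then lies within $\eta$ of $C$.

Let $\tilde p$ be given by Lemma 3, and put $p:=P_C\circ\tilde p|_C$. This mapping is within $\delta$ of $q$ on $A$. By (10),

$$\|p^n(x)-w^j_n\|\le\|x-w_0^j\|+n\eta\qquad(x\in C,\ n\le MT_j).$$

Consider a scheme with output

$$\Lambda(p,x)=\frac1k\sum_{j=1}^kp^{MT_j}\Big(\frac{x+p^{4jM}(x)}2\Big).$$

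The last estimate and (8) give

$$\|\Lambda(p,o)-Q(g/25+J\bar\xi)\|\le\|z\|+\|z-o\|+Q/R+2MT_k\eta<Q/\nu .$$

This proves the claim.

Let $p$ belong to all the sets $V(g,\nu)$, with $g$ ranging over a countable dense set of unit recession directions of $C$. Take $x\in C'$. For each such $g$ there are schemes $\Lambda_\nu$ and numbers $Q_\nu\to\infty$ for which $\Lambda_\nu(p,o)/Q_\nu\to g/25$ weakly. The points $\Lambda_\nu(p,x)$ lie in $C'$ and within $\|x-o\|$ of $\Lambda_\nu(p,o)$. So $g$ is a recession direction of $C'$, and the lemma follows. ■

PROPOSITION 8. *If the recession directions of $C$ include an infinite orthonormal sequence $\{e_i\}$, then the typical $p\in\mathcal N(C)$ is minimal.*

PROOF. For $x,y\in C$ and $\nu\ge1$, consider the open set of those $p$ for which

$$\Big\|\frac1N\sum_{i=1}^Np(x+\rho e_i)-y\Big\|<\frac1\nu\qquad\text{for some }\rho>0\text{ and }N\ge1.$$

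Given $q\in\mathcal N(C)$ and a finite set $A\subset C$, the assignment

$$a\mapsto q(a)\quad(a\in A),\qquad x+\rho e_i\mapsto y+\tfrac12\rho e_i\quad(i\ge1)$$

is nonexpansive when $\rho$ is large. Extend it and compose with $P_C$. For the resulting mapping the norm above is $\rho/(2\sqrt N)$, which tends to $0$ as $N\to\infty$. So our open set is dense.

Clearly $C$ satisfies (W). The typical $p$ therefore has the property in Lemma 7 and also lies in these open sets for all $\nu$ and all $x,y$ in a countable dense subset of $C$. Let $C'$ be closed, convex and invariant, and let $x'\in C'$. Then $x'+\rho e_i\in C'$ for all $\rho>0$ and all $i$, so $C'$ contains $\frac1N\sum_{i=1}^Np(x'+\rho e_i)$. It follows that

$$\operatorname{dist}(y,C')\le\|x-x'\|+1/\nu .$$

Letting $x\to x'$ and $\nu\to\infty$ gives $y\in C'$. Hence $C'=C$. ■

THEOREM 9. *Let $C$ be a closed convex subset, with more than one point, of a separable Hilbert space. The following are equivalent:*

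(i) *$C$ satisfies* (W);

(ii) *the typical $p\in\mathcal N(C)$ is minimal;*

(iii) *some $p\in\mathcal N(C)$ is minimal.*

PROOF. (i) ⇒ (ii). For $x,y\in C$ and $\nu\ge1$, let $G(x,y,\nu)$ be the open set of those $p$ with $\|\Lambda(p,x)-y\|<1/\nu$ for some scheme $\Lambda$. A mapping that lies in all these sets, for $x,y$ in a countable dense subset of $C$, is minimal. So it suffices to prove that $G(x,y,\nu)$ is dense.

Take $q\in\mathcal N(C)$, $\delta>0$, and a finite set $A\subset C$ containing $x$ and $y$. Put

$$K:=\operatorname{conv}(A\cup q(A)),\qquad C_0:=K\times\ell_2^+\subset H\oplus\ell_2,$$

where $\ell_2^+$ is the positive cone, and identify $K$ with $K\times\{0\}$. By extension and projection, $q|_A$ extends to a member of $\mathcal N(C_0)$. Proposition 8 applies to $C_0$. It gives $p_1\in\mathcal N(C_0)$ and a scheme $\Lambda$, with last row $L$, such that

$$\|p_1(a)-q(a)\|<\delta\quad(a\in A),\qquad\|\Lambda(p_1,x)-y\|<1/\nu .$$

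Truncating the $\ell_2$ component of $p_1$ after $N$ coordinates gives nonexpansive mappings that converge pointwise to $p_1$ as $N\to\infty$. We may therefore assume that $p_1$ takes its values in $K\times\mathbb R_+^N$.

The finitely many values of $p_1$ used in computing $\Lambda(p_1,x)$ lie in $K\times[0,\rho]^N$ for some $\rho$. Given $\eta>0$, take $e_1,\dots,e_N$ from Lemma 6 with $F:=\operatorname{span}K$. The map $\iota(a,\lambda):=a+\sum_i\lambda_ie_i$ is an affine isometry of $K\times\mathbb R^N_+$ into $H$ that fixes each point of $K$. Extend $\iota p_1\iota^{-1}$ to $\tilde p\in\mathcal N(H)$, and put $p:=P_C\circ\tilde p|_C$. Then $p$ is within $\delta$ of $q$ on $A$. By (10) and induction on the rows,

$$\|\Lambda(p,x)-\iota\Lambda(p_1,x)\|\le L\eta .$$

Thus $p\in G(x,y,\nu)$ when $\eta$ is small.

(ii) ⇒ (iii) is clear.

(iii) ⇒ (i). We adapt a familiar argument (compare [10], [11], [15]). Suppose that (W) fails, and let $p\in\mathcal N(C)$. If $p$ has a fixed point it is not minimal, so assume it has none.

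Fix $o\in C$, and for $0<s<1$ let $z_s=(1-s)p(z_s)+so$. If $z_s$ stayed bounded along a sequence $s\to0$, a weak cluster point would be fixed, by the demiclosedness principle [6]. So $\|z_s\|\to\infty$. Along some sequence $s\to0$, the vectors $z_s/\|z_s\|$ converge weakly to a recession direction $g$ of $C$. Since (W) fails, $g\ne0$.

Let $x\in C$. Monotonicity of $I-p$ gives, for small $s$,

$$\langle x-p(x),x-z_s\rangle\ge\langle z_s-p(z_s),x-z_s\rangle=\frac s{1-s}\langle z_s-o,z_s-x\rangle\ge0 .$$

Dividing by $\|z_s\|$ and passing to the limit, we get

$$\langle p(x)-x,g\rangle\ge0\qquad(x\in C).\tag{12}$$

So $\{x\in C:\langle x-o,g\rangle\ge\|g\|^2\}$ is closed, convex and invariant. It contains $o+g$ but not $o$, and $p$ is not minimal. ■

## 3. Two corollaries and some examples.

We first identify the sets on which the functional in (2) can always be made nontrivial.

COROLLARY 10. *The following are equivalent:*

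(i) *for every $p\in\mathcal N(C)$ without fixed points, some $f\in H^*$ with $\|f\|\le1$, nonconstant on $C$, satisfies* (2) *for all choices of steps;*

(ii) *$C$ does not satisfy* (W).

PROOF. Since $x-x_n=\sum_{i<n}t_i(x_i-p(x_i))$, condition (2) amounts to $f(x-p(x))\ge r_C(p)$ for all $x\in C$.

Assume (ii). If $r_C(p)>0$, take the functional of [2, Theorem 13], which is necessarily nonconstant on $C$. If $r_C(p)=0$, take $f:=-\langle\cdot,g\rangle$ with $g$ from (12).

If (W) holds, take a minimal $p$. It has no fixed point. The sublevel sets in $C$ of any $f$ satisfying (2) are invariant, so $f$ is constant on $C$. ■

Suppose the steps are positive, bounded away from $1$, and have divergent sum. By [2, Corollaries 9(a) and 10], iteration (1) is then either bounded or divergent to infinity in norm, and each of its norm cluster points is fixed. For the general process (11), both statements fail in the strongest possible way.

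COROLLARY 11. *Suppose $C$ satisfies* (W). *For the typical $p\in\mathcal N(C)$ and every $x\in C$, there is an infinite array $(\lambda_{nl})$, depending on $p$ and $x$ and with finitely many nonzero entries in each column, for which the sequence* (11) *is norm dense in $C$.*

PROOF. Let $p$ be minimal, and let $\{y_\nu\}$ list each point of a countable dense subset of $C$ infinitely often. Suppose that $v_0,\dots,v_n$ have been defined before stage $\nu$. By minimality, some scheme started at $p(v_n)$ ends within $1/\nu$ of $y_\nu$. Append that scheme to the array, beginning with $v_{n+1}:=p(v_n)$. These rows, and all later ones, use only columns $l\ge n+1$. ■

EXAMPLE 12. (a) Every unbounded closed convex subset of $H$ that contains no ray satisfies (W), because a nonzero weak limit of directions would be a recession direction. Thus the set

$$\{x\in\ell_2:|x_i|\le1\text{ for all }i\}$$

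of [2, Example 15(b)] is a minimal invariant set for its typical nonexpansive self-mapping. The same is true of $\ell_2^+$. On the other hand, (W) fails for every finite-dimensional set, and for the cone $\{x\in\ell_2:\|x\|\le2x_1\}$.

(b) Let $p$ be minimal on a set $C$ with more than one point. By (2), $r_C(p)=0$. For the steps considered before Corollary 11, it follows from [2, Corollaries 4 and 14] that

$$\|x_n-p(x_n)\|\to0\qquad\text{and}\qquad\|x_n\|\to\infty .$$

Moreover, $p$ cannot be affine. If it were, each set $\{x\in C:\|x-p(x)\|\le\varepsilon\}$ with $\varepsilon>0$ would be nonempty, closed, convex and invariant. Each would equal $C$, and $p$ would be the identity. ■

REMARK 13. The restart is used in an essential way in our proof of Theorem 4. We do not know whether a single orbit of a nonexpansive mapping on Hilbert space must lie in a closed half-space, as it does in $\ell_1$ [7].
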